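# Report: Multi-Precision Minimization with Bounded Average Precision under a Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

## 1 Problem Statement and Background

We study the minimization of a possibly nonconvex function $f:\mathbb R^n\to\mathbb R$ from a point $x_0$, when each gradient evaluation can be run in a precision of our choice. A point $x$ is an *$\epsilon$-solution* if

$$\|\nabla f(x)\|\le\epsilon\quad\text{and}\quad f(x)\le f(x_0)+\epsilon. \tag{1}$$

**AS. 1.** *The gradient of $f$ is 1-Lipschitz.*

**AS. 2.** *The set $\{x: f(x)\le f(x_0)\}$ lies in the unit ball.*

**AS. 3.** *The Hessian of $f$ is 1-Lipschitz.*

The unit constants are a normalization. Lipschitz constants $L_1,L_2$ and a radius $X$, taken to be a power of 2, are handled by passing to $f(Xx)/\max(L_1X^2,L_2X^3)$.

Let $\mathbb F_p$ be the set of binary floating point numbers with a $p$-bit significand. As in the report of Monnet and Rahbarnia [1], an evaluation in precision $p$ accepts only arguments in $\mathbb F_p^n$, and overflow and underflow are excluded. Exponent bits are not counted.

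**AS. 4.** *For $x\in\mathbb F_p^n$, an evaluation in precision $p$ returns $g(x,p)$ with*
$$\|g(x,p)-\nabla f(x)\|\le 2^{-p}\|\nabla f(x)\|+4^{-p}.$$

The multi-precision methods of [1, 2, 3] vary $p$ to save energy, which grows roughly like $p^2$ per evaluation [3]. Their analyses give $O(\epsilon^{-2})$ iterations, but do not show that any iteration can use a cheap format. We determine how much can be saved in the worst case.

- **Upper bound (Theorem 1).** Under AS.1–AS.4, an $\epsilon$-solution is found with $O(\epsilon^{-7/4})$ evaluations whose *average precision is bounded by a constant*, independent of $\epsilon$ and $n$. Only $O((1+p)^2\,2^{-p/2}\epsilon^{-7/4})$ of them use more than $p$ bits. None uses more than $\frac12\log_2(1/\epsilon)+O(1)$ bits.
- **Lower bounds (Theorem 2).** For deterministic algorithms in high dimension, this count is optimal up to the factor $(1+p)^2$, and the largest precision is optimal up to $O(1)$ bits. Without AS.3, $\Omega(\epsilon^{-2})$ evaluations need $\log_2(1/\epsilon)-O(1)$ bits. Both bounds hold even if evaluations at floating point vectors are exact.

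Suppose that an evaluation in precision $p$ costs $p^k$, for a fixed $k>0$. The optimal dimension-free cost of finding an $\epsilon$-solution deterministically is then as follows (Corollary 2).

| | One precision | Multi-precision |
|---|---|---|
| AS.1, AS.2, AS.4 | $\Theta(\epsilon^{-2}\log^k(1/\epsilon))$ | $\Theta(\epsilon^{-2}\log^k(1/\epsilon))$ |
| AS.1–AS.4 | $\Omega(\epsilon^{-7/4}\log^k(1/\epsilon))$ | $\Theta(\epsilon^{-7/4})$ |

With exact gradients, the rate $\epsilon^{-7/4}$ is obtained in [4] with a logarithmic factor and in [5] without it. Zhou [6] proved it optimal for deterministic methods, without AS.2. Trade-offs between gradients and approximate Hessians are given in [8], up to logarithmic factors. Such factors cannot be afforded here, since the whole saving is polylogarithmic. Oracles with a price on accuracy are studied for convex problems in [9, 10]. For strongly convex problems, [11] uses an inner word length that depends on the condition number but not on $\epsilon$.

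Several of our tools have precedents. Section 2.1 is related to the splitting of operands in accurate matrix products [15]. Algorithm 1 combines an energy argument, as in [5, 13], with nested time scales, as in [14]. The lower bounds use the gated chains and resisting oracle of [7], and Zhou's device of entering a block at one end and reading it at the other [6].

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

## 2 Finite Precision Computations

In this section, AS.1, AS.3 and AS.4 hold, $p\ge3$, and $u=2^{-p}$.

### 2.1 Gradient at a Non-Representable Point

Casting $x$ into $\mathbb F_p^n$ can change the gradient by order $u\|x\|$. This is why [1] evaluates in a precision at least that of the iterate. Several evaluations together reduce this error to order $u^2$.

Write each nonzero coordinate as

$$x_i=\pm2^{e_i}\Big(k_i+\sum_{l\ge1}b_{il}2^{-l}\Big),$$

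with integers $e_i$ and $2^{p-1}\le k_i<2^p$, and $b_{il}\in\{0,1\}$. Define $x^0,\dots,x^p\in\mathbb F_p^n$ by $x_i^0=\pm2^{e_i}k_i$ and $x_i^l=\pm2^{e_i}(k_i+b_{il})$. Zero coordinates remain zero. Set

$$\hat g(x,p)=2^{-p}g(x^0,p)+\sum_{l=1}^p2^{-l}g(x^l,p), \tag{2}$$

with the sum accumulated in $2p$ bits.

**Lemma 1.** *If $\|x\|\le2$, then $\|\hat g(x,p)-\nabla f(x)\|\le Cu\,(u+\|\nabla f(x)\|)$.*

*Proof.* The weights in (2) sum to one. Since $2^{e_i}\le2u|x_i|$, one has $\|x^l-x\|\le4u$, and the weighted mean of the $x^l$ lies within $4u^2$ of $x$. By AS.3,

$$\|\nabla f(x^l)-\nabla f(x)-\nabla^2f(x)(x^l-x)\|\le8u^2.$$

The weighted mean of the $\nabla f(x^l)$ therefore lies within $12u^2$ of $\nabla f(x)$. Each evaluation error is at most $u(\|\nabla f(x)\|+4u)+u^2$. The summation error is at most $Cpu^2\max_l\|g(x^l,p)\|$, and $pu\le1$. □

### 2.2 Norms and Inner Products

To compute $a^Tb$, form the products in $t$ bits and add them pairwise, with $t+l$ bits at height $l$ of the summation tree. The standard rounding model [16] bounds the error by $C2^{-t}\|a\|\|b\|$, whatever the dimension. There are $O(n2^{-l})$ additions at height $l$, so the cost is $O_k(nt^k)$ if a $t$-bit operation costs $t^k$.

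With constant $t$, we obtain an estimate $\nu(v)$ such that

$$\|v\|\le\nu(v)\le2\|v\|.$$

### 2.3 Hessian-Vector Products

**Lemma 2.** *If $\|x\|\le1$ and $\|\nabla f(x)\|\le2u$, then $\nabla^2f(x)v$ can be computed with error at most $Cu\|v\|$, using $2(p+1)$ evaluations in precision $p$.*

*Proof.* For $v\ne0$, choose a power of two $\tau$ with $u/2<\tau\nu(v)\le u$. Then $u/4\le\tau\|v\|\le u$. Return

$$\big(\hat g(x+\tau v,p)-\hat g(x,p)\big)/\tau,$$

forming the arguments and the difference in $2p$ bits. By Lemma 1, AS.1 and AS.3, the numerator is within $Cu^2$ of $\tau\nabla^2f(x)v$. Finally, $1/\tau\le4\|v\|/u$. □

## 3 Multi-Precision Algorithm

The step is computed by a recursion of depth $J$. For $0\le j\le J$, define

$$\zeta_j=\frac1{(21+\min(j,J-j))^2},\qquad p_j=\Big\lceil2j+\log_2\frac1{\zeta_j}\Big\rceil+c_0,$$

where $c_0$ is a sufficiently large absolute integer. Set $\kappa_0=1/4$ and $\kappa_j=4(1-\zeta_j)\kappa_{j-1}$. One has $\sum_j\zeta_j\le1/10$ and $\zeta_j\le1.1\,\zeta_{j-1}$. Hence $p_j$ is strictly increasing, and

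$$4^j/5\le\kappa_j\le4^j/4,\qquad 2^{-p_j}\le2^{-c_0}\zeta_j4^{-j}. \tag{3}$$

Algorithm 1 acts on a fixed symmetric matrix $H$. It mimics a particle that starts at rest and feels the force $-(a+tb+Hs)$ at position $s$ and time $t\in[0,1]$. The outputs $y$ and $z$ play the roles of its final and mean displacements. The damping $\zeta_j$ absorbs the rounding errors of level $j$. Since the $\zeta_j$ are summable, all levels together lose only a constant factor in $\kappa_J$.

---

**Algorithm 1** Recursive step $\mathcal S_j(a,b)$

At level $j$, products with $H$ use precision $p_j$, and vector operations use $2p_j$ bits.

**Step 0: Base level.** If $j=0$, return $y=-(a+b)$ and $z=b/2$.

**Step 1: First half.** Set $a_1=a$ and $b_1=b/2$. Compute $(y_1,z_1)=\mathcal S_{j-1}(a_1,b_1)$.

**Step 2: Drift.** Compute $d=-(1-\zeta_j)\kappa_{j-1}(a_1+b_1/2+Hz_1)$.

**Step 3: Second half.** Set $a_2=a+b/2+Hy_1$ and $b_2=b/2+Hd$. Compute $(y_2,z_2)=\mathcal S_{j-1}(a_2,b_2)$.

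**Step 4: Merge.** Return $y=y_1+d+y_2$ and $z=(z_1+y_1+d/2+z_2)/2$.

---

Algorithm 2 calls this recursion whenever the gradient is small. It never evaluates $f$. Its iterates are stored in a longer format than any used for evaluation.

---

**Algorithm 2** Multi-precision minimization

**Step 0: Initialization.** Given $\epsilon\in(0,1]$, let $J$ be the least integer with $4^J\ge5\epsilon^{-1/2}$. Set $P=p_J$, $\rho=\zeta_J/(16\kappa_J)$ and $x=x_0$. The vector operations and the inner product below use $4P$ bits.

**Step 1: Large gradient.** Compute $g=\hat g(x,P)$. If $\nu(g)\ge2^{-P}$, replace $x$ by $x-g$ and repeat Step 1.

**Step 2: Step calculation.** Compute $(y,z)=\mathcal S_J(g,0)$ for $H=\nabla^2f(x)$, using Lemma 2 for the products.

**Step 3: Check for termination.** If $\nu(z)\le\rho$, compute $x^+=x+z$. If also $\nu(\hat g(x^+,P))\le\epsilon/2$, return $x^+$.

**Step 4: Update.** Set $\tau=\min(1,\rho/\nu(y))$ and $s=\pm\tau y$, with the sign chosen so that the computed value of $g^Ts$ is nonpositive. Replace $x$ by $x+s$ and go to Step 1.

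---

## 4 Proof of convergence

For $w=(a,b,y,z)\in\mathbb R^{4n}$, define

$$r(w)=a+\tfrac12b+Hz,\qquad W(w)=(a+b)^Ty-b^Tz+\tfrac12y^THy,$$

$$D_j(w)=-W(w)-\tfrac12\kappa_j\|r(w)\|^2.$$

In the proofs of Lemmas 3 and 4, the constants $C$ do not depend on $c_0$.

**Lemma 3.** *Let $H$ be symmetric, possibly indefinite, with $\|H\|\le1$. Suppose that each product $Hv$ at level $j$ has error at most $C2^{-p_j}\|v\|$. If $c_0$ is large enough, the input and computed output $w=(a,b,y,z)$ of every call to $\mathcal S_j$ satisfy*

$$D_j(w)\ge\frac{\zeta_j}{16\kappa_j}\|w\|^2. \tag{4}$$

*Proof.* Let $j=0$ and $E=\|a+b\|^2+\|b\|^2$. In exact arithmetic, one has

$$W(w)\le-E/2,\qquad\|r(w)\|^2\le2E,\qquad\|w\|^2\le13E/4.$$

Thus $D_0(w)\ge\|w\|^2/13$. Inequality (4) requires only $\|w\|^2/1764$, so it survives rounding when $c_0$ is large.

Now let $j\ge1$. Write $\kappa=\kappa_{j-1}$, $\zeta=\zeta_j$, $u=2^{-p_j}$, $w_i=(a_i,b_i,y_i,z_i)$ and $r_i=r(w_i)$. Set

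$$U=\|w_1\|^2+\|w_2\|^2,\qquad V=\kappa^2(\|r_1\|^2+\|r_2\|^2),$$

$$Q=\max(\|w\|,\|w_1\|,\|w_2\|,\|d\|).$$

Suppose first that the assignments in Steps 1, 3 and 4 are exact. For arbitrary $d,y_i,z_i$, one has

$$\begin{aligned}
W(w_1)&=(a+b/2)^Ty_1-\tfrac12b^Tz_1+\tfrac12y_1^THy_1,\\
W(w_2)&=(a+b+Hy_1+Hd)^Ty_2-(b/2+Hd)^Tz_2+\tfrac12y_2^THy_2,\\
r_1&=a+b/4+Hz_1,\\
r_2&=a+3b/4+H(y_1+d/2+z_2).
\end{aligned}$$

Collecting terms gives

$$r(w)=\tfrac12(r_1+r_2),\qquad W(w)=W(w_1)+W(w_2)+r_2^Td, \tag{5}$$

and

$$w=\Big(a_1,\ b_1+b_2,\ y_1+y_2,\ \frac{z_1+y_1+z_2}2\Big)+\Big(0,-Hd,d,\frac d4\Big). \tag{6}$$

In finite precision, each of these assignments has error at most $CuQ$. The maps $r$ and $W$ are linear and quadratic with bounded coefficients. The vector identities in (5) and (6) therefore hold up to $CuQ$, and the scalar identity up to $CuQ^2$. Step 2 gives

$$\|d+(1-\zeta)\kappa r_1\|\le C\kappa uQ. \tag{7}$$

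By (3), $\kappa u\le2^{-c_0}\zeta$. For large $c_0$, (6) and (7) thus imply $Q^2\le C(U+V)$.

Substitute (5) and (7) into $D_j(w)$. Since $\kappa_j=4(1-\zeta)\kappa$, the terms in $r_1^Tr_2$ cancel. Each error term is at most $Cu(U+V)$, because $\kappa\|r_i\|\le\sqrt V$. By induction,

$$\begin{aligned}
D_j(w)&\ge D_{j-1}(w_1)+D_{j-1}(w_2)+\frac{\zeta V}{2\kappa}-Cu(U+V)\\
&\ge\frac\zeta\kappa\Big(\frac U{17.6}+\frac V2-C2^{-c_0}(U+V)\Big).
\end{aligned} \tag{8}$$

It remains to bound $\|w\|$. Since $\|z_1+y_1+z_2\|^2\le4\|z_1\|^2+2\|y_1\|^2+4\|z_2\|^2$, the first vector in (6) has squared norm at most $5U/2$. The second has squared norm at most $33\|d\|^2/16$. Using $\|v+v'\|^2\le\frac65\|v\|^2+6\|v'\|^2$ and (7),

$$\|w\|^2\le3U+13V+C2^{-c_0}(U+V).$$

As $\kappa_j\ge3.6\kappa$, the right-hand side of (4) is at most

$$\frac\zeta\kappa\Big(\frac U{19.2}+\frac V4+C2^{-c_0}(U+V)\Big).$$

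Comparison with (8) proves (4), for a value of $c_0$ independent of $j$ and $J$. □

**Lemma 4.** *Under AS.1–AS.4, every update in Algorithm 2 decreases $f$ by at least $c\epsilon^{3/2}$, and a returned point is an $\epsilon$-solution.*

*Proof.* Let $u=2^{-P}$. Both $u$ and $\rho$ are of order $\sqrt\epsilon$, and (3) gives

$$u\le2^{2-c_0}\rho,\qquad\rho\le\sqrt\epsilon/7056,\qquad\kappa_J\ge\epsilon^{-1/2}.$$

By induction, $f(x)\le f(x_0)$. The unit ball then contains both $x$ and a minimizer, so $\|\nabla f(x)\|\le2$. The operations in $4P$ bits, including a possible sign error in Step 4, contribute at most $Cu^4$ to each estimate below.

If $\nu(g)\ge u$, then $\|g\|\ge u/2$, and Lemma 1 gives $\|g-\nabla f(x)\|\le\|g\|/4$. Step 1 decreases $f$ by at least $\|g\|^2/4-Cu^4\ge u^2/32$.

Otherwise $\|\nabla f(x)\|\le2u$, so Lemma 2 applies at every level. For large $c_0$, Lemma 1 bounds the errors of $g$ and $\hat g(x^+,P)$ by $Cu\rho\le\rho^2/24$. A returned point therefore satisfies

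$$\|\nabla f(x^+)\|\le\epsilon,\qquad f(x^+)\le f(x)+2u\rho+\rho^2/2+Cu^4\le f(x_0)+\epsilon.$$

Let $m(s)=g^Ts+\frac12s^THs$. Lemma 3 with $b=0$ gives

$$m(y)\le-\tfrac12\kappa_J\|g+Hz\|^2-\rho(\|y\|^2+\|z\|^2). \tag{9}$$

If Step 3 does not terminate, then either $\|z\|>\rho/2$, or $\|z\|\le\rho$ and $\|\hat g(x^+,P)\|>\epsilon/4$. In the second case, AS.3 yields $\|g+Hz\|\ge\epsilon/8$. In both cases,

$$m(y)\le-\rho\|y\|^2-\rho^3/4.$$

Either $\tau=1$ or $\tau\|y\|\ge\rho/2$. With the exact choice of sign, it follows that

$$m(s)=-\tau|g^Ty|+\tfrac12\tau^2y^THy\le\tau^2m(y)\le-\rho^3/4.$$

Since $\|s\|\le\rho$, AS.3 bounds the change in $f$ by

$$-\rho^3/4+\rho^3/24+\rho^3/6+Cu^4\le-\rho^3/48.\qquad\square$$

**Theorem 1.** *Under AS.1–AS.4, Algorithm 2 returns an $\epsilon$-solution. No evaluation uses more than $\frac12\log_2(1/\epsilon)+C$ bits. For every $p\ge0$, the number of evaluations in precision greater than $p$ is at most*

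$$C(1+p)^2\,2^{-p/2}\,\epsilon^{-7/4}. \tag{10}$$

*If a $p$-bit evaluation costs $p^k$, the evaluations cost $O_k(\epsilon^{-7/4})$ in total. If a $p$-bit scalar operation costs $p^k$, the remaining arithmetic costs $O_k(n\epsilon^{-7/4})$.*

*Proof.* By AS.1 and AS.2, $f(x_0)-\min f\le2$. Lemma 4 thus bounds the number of iterations by $C\epsilon^{-3/2}$. The largest evaluation precision is $P=2J+O(1)$, and $2^J$ is of order $\epsilon^{-1/4}$.

An iteration makes at most $2^{J-j}$ calls at level $j$, hence at most $C2^{J-j}p_j$ evaluations in precision $p_j$. For $j=J$, this includes Steps 1 and 3. The definition of $p_j$ gives $2^{-j}\le Cp_j2^{-p_j/2}$. Since the $p_j$ are distinct integers,

$$\sum_{j:\,p_j>p}2^{J-j}p_j\le C2^J\sum_{l>p}l^22^{-l/2}\le C2^J(1+p)^22^{-p/2}.$$

This proves (10). A call at level $j$ also uses $O(p_j)$ vector operations of $O(p_j)$ bits, and $O(1)$ sums computed as in Section 2.2. Both cost bounds follow from the convergence of $\sum_l l^{k+2}2^{-l/2}$. □

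The case $k=1$ is what we mean by bounded average precision: the precisions of all evaluations sum to at most a constant times the worst-case evaluation count $\epsilon^{-7/4}$.

Cancellation may prevent an evaluation code from satisfying AS.4. Suppose that it only has absolute error $O(2^{-t})$ in precision $t$, on the ball of radius 3. Running it with $t=2p+O(1)$ supplies every evaluation that Algorithm 2 needs. The evaluation precisions then double, and both cost bounds remain valid.

Lemma 3 also applies to linear systems, for which variable precision is studied in [12]. It gives the conjugate gradient rate with an average precision independent of the condition number.

**Corollary 1.** *Let $\chi^{-1}I\preceq H\preceq I$, and suppose that products $Hv$ in precision $p$ have error at most $C2^{-p}\|v\|$. Given the residual $a=H(x-x^*)$, one call to Algorithm 1 returns $z$ with*

$$\|x+z-x^*\|_H\le\tfrac12\|x-x^*\|_H.$$

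*For every $p\ge0$, at most $C(1+p)2^{-p/2}\sqrt\chi$ of its products use more than $p$ bits.*

*Proof.* Call $\mathcal S_J(a,0)$ with the least $J$ such that $4^J\ge20\chi$. One has $a^Ty+\frac12y^THy\ge-\frac12\|x-x^*\|_H^2$. Hence (4) gives

$$\|x+z-x^*\|_H^2\le\chi\|a+Hz\|^2\le\frac\chi{\kappa_J}\|x-x^*\|_H^2,$$

and $\kappa_J\ge4\chi$. There are $3\cdot2^{J-j}$ products at level $j\ge1$, which are summed as above. □

## 5 Worst-Case Functions

We build a function that must be explored one direction at a time within a bounded region. We then modify it so that floating point arguments reveal no new direction. The notation is independent of Sections 3 and 4.

### 5.1 Blocks

Fix three smooth functions:

- $\Psi$ is nondecreasing, equals 0 on $(-\infty,1/2]$ and equals 1 on $[1,\infty)$.
- $\Phi\ge0$ is nondecreasing, $\Phi'$ has compact support, and $\Phi'=3$ on $[-1,2]$.
- $\psi_1$ is even and convex, equals $t^2/2$ on $[-1,1]$ and is affine on $[2,\infty)$.

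For an integer $K\ge1$, set $r=K^2$ and $\psi(t)=r^3\psi_1(t/r)$. A *block* is a vector $v=(t,v_1,\dots,v_{2K})$. With $v_0=t/\sqrt K$, its energy and output are

$$B(v)=\frac{t^2}2+\sum_{k=1}^{2K}\psi(v_k-v_{k-1}),\qquad s=\frac1{\sqrt K}\sum_{k>K}v_k.$$

**Lemma 5.** *There is an absolute constant $\gamma\in(0,1/3]$ with the following property. Let $\mu\ge0$, $\theta\in[0,1]$ and $\theta'\in[0,\sup\Phi]$. Suppose that*

$$e=\nabla B(v)-\theta\Phi'(t)\nabla t-\theta'\Psi'(s)\nabla s+\mu v$$

*has norm at most $\gamma$. Then:*

*(a) $\|v\|\le C$, and $\|v\|\le C\|e\|$ if $\theta=\theta'=0$;*

*(b) $s\ge1$ if $\mu=0$ and $\theta=1$.*

*Proof.* Let $d_k=v_k-v_{k-1}$. Then $\|v\|\le C(|t|+K\|d\|)$, and

$$v^T\nabla B(v)=t^2+\sum_k\psi'(d_k)d_k\ge t^2+K^2\min(\|d\|^2,\|d\|)\ge c\min(\|v\|^2,\|v\|).$$

The functions $t\Phi'(t)$ and $s\Psi'(s)$ are bounded. Taking the inner product of $e$ with $v$ proves (a) for small $\gamma$.

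For (b), sum the components of $e$ along $v_k,\dots,v_{2K}$. This gives $\psi'(d_k)\ge-\sqrt{2K}\gamma$, hence $d_k\ge-\sqrt{2K}\gamma/K^2$ and $s\ge t-2\sqrt2\gamma$. The component along $t$ then gives

$$t-\Phi'(t)\ge-(1+\sqrt2)\gamma>-1.$$

This is impossible for $t\le2$. Therefore $s>2-2\sqrt2/3>1$. □

### 5.2 Chains

Let $R$ be a large integer. We use $M$ *stages*, each made of $R^2$ blocks $v^{j,b}$ with entries $t_{j,b}$ and outputs $s_{j,b}$. Define

$$G_j=\sum_{b=0}^{R^2}\Psi(s_{j,b})\Phi(t_{j,b+1}),\qquad s_{j,0}=1,\quad t_{M,R^2+1}=0.$$

The vector of all variables is denoted $w$. There are two constructions, indexed by $q$.

**Case $q=2$ (without AS.3).** Take $M=K=1$, $w_0=0$ and $F(w)=\sum_bB(v^{1,b})-G_1$.

**Case $q=3$ (with AS.3).** We need order $R^3$ blocks in a ball of radius $O(R)$, so completed stages must be switched off. Take $R=AM$, with $A$ a large absolute integer, and suppose that $r\le R$. Give stage $j$ a switch variable $y_j$, and let $t_{j,R^2+1}$ stand for $y_{j+1}$ when $j<M$. Set

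$$\lambda_j=(y_j/R)_+^3,\qquad S=\sum_j\lambda_j,\qquad a_j=8+j/M,$$

$$\begin{aligned}
F(w)={}&R^3\Big(\frac{S^2}2-\sum_ja_j\lambda_j+12\sum_{k\ge j+2}\lambda_j\lambda_k\Big)-\sum_j\int_0^{y_j}\Psi(|t|)\,dt\\
&+\sum_{j,b}B(v^{j,b})-\sum_j\Psi(y_j/R)G_j.
\end{aligned} \tag{11}$$

The point $w_0$ has $y_1=2R$ and all other coordinates zero.

In both cases, on any ball of radius $O(R)$ centered at the origin,

$$\|\nabla^lF\|\le CR^{q-l},\qquad0\le l\le q, \tag{12}$$

where $l=3$ refers to the Lipschitz constant of the Hessian. This is checked term by term.

- The sum of the block energies vanishes at 0 together with its gradient. Its second and third derivatives are $O(r)$ and $O(1)$.
- The terms of $G_j$ depend on disjoint sets of orthonormal linear forms. Thus $G_j=O(R^2)$, its gradient is $O(R)$, and its next two derivatives are $O(1)$. In (11), only $O(1)$ switches exceed $R/2$.
- The map $y/R\mapsto\lambda$, from a bounded Euclidean ball into $\ell_1$, has bounded first and second derivatives, the second being Lipschitz. The bracket in (11) is a quadratic polynomial in $\lambda$ with bounded coefficients.
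- The sum of the integrals is $O(R^2)$, its gradient is $O(\sqrt R)$, and its next two derivatives are $O(1)$.

**Lemma 6.** *Let $R$ be large enough. Suppose that $F(w)\le F(w_0)+2R^q$ and $\|\nabla F(w)+\mu w\|\le\gamma$ for some $\mu\ge0$. Then $\|w\|\le A_0R$ for an absolute constant $A_0$. If $\mu=0$, then $s_{M,R^2}\ge1$.*

*Proof.* For $q=2$, apply Lemma 5 to the successive blocks. Let $q=3$.

One has $F(w_0)\le-32R^3$, whereas $S\le4$ implies $F(w)\ge-28R^3-CR^2$. Hence $S>4$. Put

$$\Lambda_k=\sum_{|i-k|\ge2}\lambda_i,\qquad c_k=S-a_k+12\Lambda_k.$$

Then $\partial F/\partial y_k=3(y_k)_+^2c_k-\varphi_k$, where

$$\varphi_k=\Psi(|y_k|)+R^{-1}\Psi'(y_k/R)G_k+\Psi(y_{k-1}/R)\Psi(s_{k-1,R^2})\Phi'(y_k).$$

The last term is absent for $k=1$, and all terms are nonnegative. In particular $y_k>-1$, since otherwise $\partial F/\partial y_k+\mu y_k\le-1$.

There is a constant $C_0$, independent of $A$, such that $\varphi_k+1\le C_0R$ always, and $\varphi_k+1\le C_0$ if $y_k\le R/2$. Take $A\ge3C_0$. The hypothesis gives $3(y_k)_+^2c_k\le\varphi_k+1$. If $c_k\ge1/(2M)$, the first bound on $\varphi_k$ yields $y_k\le R/2$, so the second applies. Thus

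$$c_k\ge\frac1{2M}\quad\Longrightarrow\quad(y_k)_+^2\le\frac{C_0}{c_k}\le R. \tag{13}$$

Since $S>4$, some $k$ has $c_k<1/(2M)$. For this $k$, $S+12\Lambda_k<10$, so $S<10$ and $\Lambda_k<1/2$. Some $j\in\{k-1,k,k+1\}$ therefore has $\lambda_j\ge1$.

Every $i$ with $|i-j|\ge2$ now has $c_i\ge1$, and so $|y_i|\le C$ by (13). Consequently $\|y\|\le CR$, and $\Psi(y_i/R)\ne0$ for at most three stages. By Lemma 5(a), the squared norms of the blocks sum to at most $CR^2+C\gamma^2$. This proves the first claim.

Let $\mu=0$. Since $y_j\ge R$, Lemma 5(b), applied along stage $j$, gives $s_{j,R^2}\ge1$. Suppose that $j<M$.

Since $\varphi_j\ge1$, the bound on $\partial F/\partial y_j$ gives $0<c_j\le C_0/(3R)$. Moreover, $\Lambda_j\le CR^{-2}$. If $j>1$, then $c_{j-1}\ge1/M-12\Lambda_j\ge1/(2M)$, so $\lambda_{j-1}\le R^{-3/2}$ by (13). Hence, for $j=1$ as well,

$$c_{j+1}\le\frac{C_0}{3R}-\frac AR+12R^{-3/2}<0.$$

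But $\varphi_{j+1}\ge\Psi(|y_{j+1}|)+\Phi'(y_{j+1})\ge1$. Thus $\partial F/\partial y_{j+1}\le-1$, a contradiction. □

### 5.3 Hiding the Next Direction

Order the coordinates stage by stage, with the switch first and the blocks in succession. For each block and each $0\le k<K$, take the span of all coordinates up to $v_k$, or up to $t$ if $k=0$. This defines subspaces

$$E_0\subset\dots\subset E_{N-1},\qquad N=MR^2K.$$

Let $E_N$ be the whole space. Note that $w_0\in E_0$, and that $s_{M,R^2}=0$ on $E_{N-1}$.

For the block and index defining $E_i$, put $\alpha_i(w)=v_k$ and $\beta_i(w)=v_{k+1}$. Let $\Pi_i$ be the projection onto $E_i^\perp$. On $E_i$, the outputs of the current and later blocks vanish, as do the later switches. Differentiating $F$ gives

$$\Pi_i\nabla F(w)=\psi'(-\alpha_i(w))\nabla\beta_i,\qquad w\in E_i. \tag{14}$$

In particular, $\nabla F(w)\in E_{i+1}$. To cancel (14), define

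$$Z(w)=\sum_{i<N}\big(1-\Psi(\|\Pi_iw\|^2/r^2)\big)\,\beta_i(w)\,\psi'(-\alpha_i(w)).$$

**Lemma 7.** *If $w\in E_i$, then $\nabla(F-Z)(w)\in E_i$. Moreover, $\|\nabla^lZ\|\le Cr^{3-l}$ everywhere, for $0\le l\le3$.*

*Proof.* Let $w\in E_i$. The terms of index less than $i$ have gradients in $E_i$. Term $i$ has the gradient (14). In the later terms both $\alpha$ and $\beta$ vanish, so their gradients vanish. This proves the first claim.

Write $Z(w)=r^3Z_1(w/r)$, where $Z_1$ is defined like $Z$ with $r$ and $\psi$ replaced by 1 and $\psi_1$. It suffices to bound the derivatives of $Z_1$ at a point $w$ along a unit vector $e$.

Let $i_0$ be the first index with $\|\Pi_{i_0}w\|\le1$. Earlier terms vanish near $w$. The cutoff factors have bounded derivatives. So does term $i_0$, since $|\beta_{i_0}(w)|\le1$ and $\psi_1'$ is bounded together with its derivatives. For $i>i_0$, since $\psi_1'(0)=0$, the derivatives of orders 0 to 3 of term $i$ are bounded by

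$$C\big(\alpha_i(w)^2+\beta_i(w)^2+\alpha_i(e)^2+\beta_i(e)^2\big).$$

These bounds sum to at most $C(\|\Pi_{i_0}w\|^2+1)\le C$. □

## 6 Proof of optimality

We now insert the correction $Z$ everywhere except in a slab, which will lie between two consecutive floating point numbers.

Write $\bar x=(x',\xi)\in\mathbb R^{n-1}\times\mathbb R$ and $w=V^Tx'$, where $V$ has orthonormal columns. Put $A_1=2A_0+3$ and

$$G(\bar x)=F(w)-\Psi(|\xi|/r)Z(w)+C_1\psi(\xi),$$

$$\bar f(\bar x)=\Big(1-\Psi\Big(\frac{\|\bar x\|}R-A_1-1\Big)\Big)G(\bar x)+C_2R^q\,\Psi\Big(\frac{\|\bar x\|}R-A_1\Big).$$

The starting point is $\bar x_0=(Vw_0,-r)$. By Lemma 7, we can fix $C_1$ so that

$$\operatorname{sign}(\xi)\,\partial_\xi G\ge1\quad\text{for }|\xi|\ge r/2. \tag{15}$$

By (12) and Lemma 7, we can then fix $C_2$ so that

$$\bar f(\bar x)>\bar f(\bar x_0)+R^q\quad\text{for }\|\bar x\|\ge(A_1+1)R. \tag{16}$$

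The same estimates show that $\bar f$ satisfies (12) on all of $\mathbb R^n$. The parameters will be chosen so that $C_1r^3/2\le R^q$. Since $Z(w_0)=0$, this gives $\bar f(\bar x_0)\le F(w_0)+R^q$.

**Lemma 8.** *If $\bar f(\bar x)\le\bar f(\bar x_0)+R^q$ and $\|\nabla\bar f(\bar x)\|\le\gamma/2$, then $w\notin E_{N-1}$.*

*Proof.* By (16), the factor multiplying $G$ equals 1 near $\bar x$. Hence $\nabla\bar f=\nabla G+\mu\bar x$ with $\mu\ge0$. By (15), $|\xi|<r/2$, so the correction $Z$ is inactive. It follows that $F(w)\le\bar f(\bar x)\le F(w_0)+2R^q$, and Lemma 6 gives $\|w\|\le A_0R$.

Let $x_\perp=(x'-Vw,\xi)$. Since $\psi'(\xi)$ has the sign of $\xi$, one has $\mu\|x_\perp\|\le\gamma/2$. If $\mu>0$, then $\|\bar x\|\ge A_1R\ge2\|w\|$, so $\|w\|\le\|x_\perp\|$. In all cases $\mu\|w\|\le\gamma/2$, and hence $\|\nabla F(w)\|\le\gamma$. Lemma 6, now with multiplier zero, gives $s_{M,R^2}\ge1$. □

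**Theorem 2.** *Consider a deterministic algorithm that receives the exact values of $f$ and $\nabla f$ at its query points and makes at most $Q$ queries. Let $n\ge Q+C\epsilon^{-2}$ and $p\ge1$.*

*(a) Suppose that it returns an $\epsilon$-solution for every problem satisfying AS.1–AS.3, and that $p\le\frac12\log_2(1/\epsilon)-C$. Then, on some such problem, it makes at least $c\,2^{-p/2}\epsilon^{-7/4}$ queries outside $\mathbb F_p^n$.*

*(b) Suppose that it returns an $\epsilon$-solution for every problem satisfying AS.1 and AS.2, and that $p\le\log_2(1/\epsilon)-C$. Then, on some such problem, it makes at least $c\,\epsilon^{-2}$ queries outside $\mathbb F_p^n$.*

*In both cases, one can take $x_0\in\mathbb F_1^n$.*

*Proof.* Take $q=3$ for (a) and $q=2$ for (b). Fix a power of two $C_4\ge4(A_1+1)$, and set

$$h=\frac1{C_4R},\qquad x_c=\Big(0,\frac12+rh\Big),\qquad f(x)=\frac{h^q}{C_3}\,\bar f\Big(\frac{x-x_c}h\Big),\qquad x_0=x_c+h\bar x_0.$$

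For a large absolute $C_3$, the derivative bounds give AS.1, and also AS.3 when $q=3$. Inequality (16) gives AS.2. When $q=3$, choose the first coordinate vector as the column of $V$ for $y_1$. In both cases $x_0\in\mathbb F_1^n$, and $x_0$ does not depend on the other columns.

Let $R$ be the largest multiple of $A$ with $h^{q-1}\gamma/(2C_3)\ge\epsilon$. It is of order $\epsilon^{-1/(q-1)}$. For $q=3$, take $K=\lfloor(c2^{-p}R)^{1/2}\rfloor$ with $c$ small. In both cases, the restriction on $p$ ensures that $R$ is large and that

$$K\ge1,\qquad r\le R,\qquad C_1r^3/2\le R^q,\qquad2rh\le2^{-p},\qquad C_3\epsilon/h^q\le R^q.$$

Every $\epsilon$-solution thus satisfies the hypotheses of Lemma 8. Furthermore, $\mathbb F_p$ has no element strictly between $1/2$ and $1/2+2^{-p}$. Every query in $\mathbb F_p^n$ therefore has $|\xi|\ge r$.

We choose $V$ during the run. Start with $i=0$ and fix the columns belonging to $E_0$. Each later column is chosen orthogonal to the earlier columns and to the parts $x'$ of all queries made so far. The dimension leaves room for this. The current query then has $w\in E_i$, however $V$ is completed.

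- If the query is in $\mathbb F_p^n$, then $\Psi(|\xi|/r)=1$. By Lemma 7, the columns already fixed determine the value and the gradient. We leave $i$ unchanged.
- Otherwise, we fix the new columns belonging to $E_{i+1}$. By (14) and Lemma 7, the answer is then determined. We increase $i$ by one.

If the algorithm stops with $i<N$, choose the remaining columns orthogonal to its output as well. All answers are those of a single admissible function, and the output has $w\in E_{N-1}$. This contradicts Lemma 8.

Hence at least $N=MR^2K$ queries lie outside $\mathbb F_p^n$. This number is of order $2^{-p/2}\epsilon^{-7/4}$ for $q=3$, and of order $\epsilon^{-2}$ for $q=2$. □

**Corollary 2.** *Let an evaluation in precision $p$ cost $p^k$, with $k>0$ fixed. As $\epsilon\to0$, the optimal dimension-free worst-case cost of finding an $\epsilon$-solution deterministically satisfies the bounds in the table of Section 1.*

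*Proof.* A dimension-free cost bound also bounds the number of queries, so Theorem 2 applies for large $n$.

Under AS.3, part (a) with $p=1$ forces $\Omega(\epsilon^{-7/4})$ evaluations, and Theorem 1 attains this cost. Part (a) with the largest admissible $p$ shows that a method using a single precision needs $\frac12\log_2(1/\epsilon)-O(1)$ bits.

Without AS.3, part (b) gives the lower bound. For the upper bound, use $p=\lceil\log_2(1/\epsilon)\rceil+C$ bits and round $x_0$, which changes $f$ by at most $\epsilon$ and leaves $\|x\|\le2$. Then round each gradient step $x-g(x,p)$, until $\|g(x,p)\|\le\epsilon/2$.

If the step is taken from an iterate of norm at most 2, its distance to $x-\nabla f(x)$ is at most $\|g(x,p)\|/8$. By AS.1, it then decreases $f$ by at least $c\epsilon^2$. The first step is also within $\|g(x,p)\|/4$ of $x_0-\nabla f(x_0)$, so it ends below $f(x_0)$. All later iterates thus remain in the unit ball, and $O(\epsilon^{-2})$ steps suffice. □

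The lower bounds concern deterministic algorithms and use both conditions in (1). We do not know whether the factor $(1+p)^2$ in (10) can be removed. Algorithm 2 needs bounds on the constants in AS.1–AS.3, and its numerical constants have not been tuned for hardware formats.
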